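# A Sharp Limit on the Number of Studies for the BIC-Tuned Fused Lasso with Parameter Ordering

Claude

*Autonomous unpublished manuscript*

**Summary.** The fused lasso with the adaptation of parameter ordering (FLAPO) groups the coefficients of $K$ studies and is tuned by the BIC. We determine how fast $K$ may grow with the total sample size $n$. We consider one fused coefficient and independent normal study estimates, with precisions drawn from a fixed distribution on a finite set. For homogeneous studies and the default weights, the procedure is selection consistent if and only if $K=o(\log n\log\log n)$. It fails with probability tending to one once $K/(\log n\log\log n)$ has a limit above an explicit constant, approximately $0.34$. This constant is sharp and does not depend on the distribution of the precisions. The proof gives a law of large numbers for the number of spurious groups and a limit law for the penalty needed to reject them. A weight exponent $\gamma$ moves the boundary only to $(\log n)^{\max\{1,(1+\gamma)/2\}+o(1)}$. Under a quadratic approximation condition, the boundaries carry over to quadratic inference functions, and consistency below them holds for a bounded number of well separated groups.

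**Key words:** Concave majorant; Data integration; Information criterion; Lower bound; Poisson process.

## 1. Introduction

This article concerns the number of studies that can be combined by the FLAPO method of Wang, Wang, and Song (2016). The method sorts the study-specific estimates and penalizes adjacent differences, with weights inversely proportional to the observed gaps. Its tuning parameter minimizes a BIC that charges $\log n$ for each distinct fitted value. Those authors proved oracle properties for fixed $K$ and deterministic tuning. They left open the case of many studies, where they were concerned about recovering the ordering. We show that the tuned method breaks down early even for homogeneous studies, for which every ordering is correct.

Tang and Song (2016) developed a closely related estimator with an extended BIC. Ke, Fan, and Wu (2015) and Stokell, Shah, and Tibshirani (2021) obtained recovery guarantees for order-based penalties in growing dimension, with tuning parameters in ranges prescribed by the theory. In variable selection, criteria with logarithmic penalties remain consistent in growing dimension (Chen and Chen, 2008; Wang, Li, and Leng, 2009; Gao and Carroll, 2017).

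The closest negative result that we know follows from Hartigan (1978). The best split of a normal sample removes a fraction $2/\pi$ of its sum of squares, so a BIC minimized over *all* partitions overfits once $K$ exceeds about $(\pi/2)\log n$. This does not decide the matter for a regularization path, which visits few partitions and shrinks the fit on each. For instance, the unweighted pairwise fusion path makes only asymptotically negligible splits of a unimodal sample (Radchenko and Mukherjee, 2017).

For FLAPO we find the exact order and the critical constant. To our knowledge, neither was known. Under homogeneity, the charge per distinct value needed to reject all spurious fits is asymptotically $2RK/\log K$, for an explicit Poisson functional $R$. Raising the charge to this level has a high price. A single discrepant study must then lie of order $(K/\log K)^{1/2}$ standard errors from the rest to be identified, although the path isolates it at a distance of order $(\log K)^{1/2}$.

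Section 2 gives the model, Section 3 represents the solution path, and Section 4 states the results. Section 5 discusses their scope. All proofs are in Section 6.

## 2. Formulation and Method

Study $k$ supplies an estimate $Z_k$ of a coefficient $b_k^0$, with known precision $a_k$. The pairs $(a_k,Z_k)$ are independent, and
$$Z_k\mid a_k\sim N(b_k^0,1/a_k),\qquad k=1,\ldots,K.\tag{1}$$
The $a_k$ have a fixed distribution on a finite subset of $(0,\infty)$, with smallest support point $a_0$. We choose the unit of measurement so that $E a_k=1$. Unequal precisions represent differences in sample size, dispersion or within-cluster correlation. Model (1) is the large-sample form of the quadratic inference function (QIF) problem, to which we return in Theorem 4.

Relabel the studies so that $Z_1<\cdots<Z_K$. Put $g_j=Z_{j+1}-Z_j$ and $w_j=g_j^{-\gamma}$, where $\gamma>0$ is fixed and $\gamma=1$ is the default. The FLAPO estimate $\hat b(\lambda)$ minimizes
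$$Q(b)+2\lambda\sum_{j=1}^{K-1}w_j|b_{j+1}-b_j|,\qquad Q(b)=\sum_k a_k(Z_k-b_k)^2.\tag{2}$$
Let $N(\lambda)+1$ be its number of distinct values, so that
$$\mathrm{BIC}(\lambda)=Q\{\hat b(\lambda)\}+\{N(\lambda)+1\}\log n.$$
A criterion *succeeds* if its infimum over the fits on the path with the true grouping is smaller than its infimum over the other fits on the path.

Let $\bar Z$ be the precision-weighted mean. Write $Q_0=\sum_k a_k(Z_k-\bar Z)^2$ and $\Delta(\lambda)=Q_0-Q\{\hat b(\lambda)\}$, and define the *critical penalty*
$$\kappa_K=\sup_{\lambda\ge0}\frac{\Delta(\lambda)}{\max\{N(\lambda),1\}}.$$
Under homogeneity, meaning that all $b_k^0$ are equal, the criterion $Q+\kappa(N+1)$ succeeds exactly when $\kappa_K<\kappa$.

Throughout, $L=\log K$. We write $f$ and $F$ for the marginal density and distribution function of $Z_k-b_k^0$, and $P(x)=E\{a_k1(Z_k-b_k^0\le x)\}$.

## 3. Representation of the Solution Path

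For $0\le j\le K$, with $w_0=w_K=0$, define
$$p_j=\sum_{i\le j}a_i,\qquad S_j=\sum_{i\le j}a_i(\bar Z-Z_i),\qquad h_j=S_j-\lambda w_j.$$
Let $\hat h_j$ be the value at $p_j$ of the least concave majorant of the points $(p_j,h_j)$. A *vertex* is an index $0<j<K$ at which its slope changes. For $i<j<l$, the *excess* of a sequence is its value at $j$ minus its linear interpolation, in the coordinate $p$, between $i$ and $l$.

The following lemma is a one-sided form of the taut string construction (Davies and Kovac, 2001). It holds for any increasing data and any positive weights $w_1,\ldots,w_{K-1}$.

**Lemma 1.** *(a) We have $\hat b_j=\bar Z-(\hat h_j-\hat h_{j-1})/a_j$. Thus $d_j=\hat b_{j+1}-\hat b_j\ge0$, and $N(\lambda)$ is the number of vertices.*

*(b) An index $j$ is a vertex if and only if, for all $i<j<l$, the excess of $S$ is larger than $\lambda$ times the excess of $w$. The excess of $S$ is at least $a_0g_j/2$. Hence $N$ is nonincreasing, and $j$ is a vertex whenever $a_0g_j>2\lambda w_j$.*

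*(c) The function $\Delta=2\sum_j d_jS_j-\sum_j d_j\hat h_j$ is nonincreasing in $\lambda$. With $\lambda^*=\max_{0<j<K}S_j/w_j$,*
$$\max_{j\ge1}\hat h_j^2/p_j\le\Delta\le2\sum_j\hat h_jg_j\le2Q_0(1-\lambda/\lambda^*)_+.$$

When $\gamma=1$, a split at $j$ requires $E_j:=S_jg_j>\lambda$. Under homogeneity at zero, $S_j$ is close to $Kf(Z_j)$, while $g_j$ is close to a standard exponential variable divided by $Kf(Z_j)$. The density cancels, whatever the precisions. The first splits therefore occur near $\lambda=L$, at uniformly distributed ranks.

## 4. Large Sample Properties

Let $D(r)=\Gamma(r+\tfrac12)/\{\sqrt\pi\,\Gamma(r)\}$ for $r>0$, and $D(r)=0$ otherwise. Define
$$c_0=\int_0^\infty\frac{D(r)}{(r+3/2)^2}\,dr.$$
By log-convexity of the gamma function, $D$ is increasing and $D(r)\le(r/\pi)^{1/2}$. Hence $c_0\le(\pi/6)^{1/2}<1$. Quadrature gives $c_0\approx0.688$, a value not used in the proofs.

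**Theorem 1.** *Assume (1), homogeneity and $\gamma=1$, and fix $\delta\in(0,1)$. If $\lambda\ge\delta L$ and $s=L-\lambda\to\infty$, then $N(\lambda)/\nu\to1$ in probability, where*
$$\nu=2\int_0^sD\{r(v)\}\,dv,\qquad r(v)=\frac{(L-v)(s-v)}{2\lambda v}-1.$$
*Moreover, $c_0s\le\nu\le c_0sL/\lambda$.*

To describe the start of the path, let $\Pi$ be a Poisson process on $\mathbb R^2$ with intensity $f(x)e^{-y}\,dx\,dy$. For real $s$, let $\widetilde H_s$ be the least concave majorant on $[0,1]$ of $(0,0)$, $(1,0)$ and the points
$$\big(P(x),\,f(x)(y+s)_+\big),\qquad(x,y)\in\Pi.$$
Let $\widetilde N(s)$ be its number of vertices, and put
$$A(s)=\int\widetilde H_s\{P(x)\}\,dx,\qquad R=\sup_s\frac{A(s)}{\max\{\widetilde N(s),1\}}.$$

**Theorem 2.** *Assume (1), homogeneity and $\gamma=1$. Then $\kappa_K\log K/(2K)\to R$ in distribution as $K\to\infty$. The variable $R$ is finite almost surely, its support is unbounded, and its essential infimum is $1/c_0$.*

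**Corollary 1.** *In the setting of Theorem 2, let $n\to\infty$ and $K/(\log n\log\log n)\to c\in[0,\infty]$. The probability that the BIC succeeds*

*(a) tends to one if $c=0$;*

*(b) stays bounded away from zero and one if $0<c<c_0/2$;*

*(c) tends to zero if $c>c_0/2$.*

*In particular, it tends to one if and only if $K=o(\log n\log\log n)$.*

The next two results address the natural repairs: a heavier charge and a different exponent.

**Corollary 2.** *Assume (1), $\gamma=1$ and $K\to\infty$. Suppose that $Q+\kappa(N+1)$, for a deterministic sequence $\kappa$, succeeds under homogeneity with probability bounded away from zero. Displace one study by $z$ of its standard errors. If $z^2\le(2/c_0-\epsilon)K/\log K$ for a fixed $\epsilon>0$, the success probability tends to zero. In contrast, $\hat b(2L)$ has the true grouping with probability tending to one if $z^2\ge C\log K$, where $C$ depends only on the precision distribution.*

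**Theorem 3.** *Assume (1) and homogeneity. Fix $\gamma>0$ and put $\theta=\min\{1,2/(1+\gamma)\}$. For some constant $C$, with probability tending to one as $K\to\infty$,*
$$L^{-C}K^\theta\le\kappa_K\le L^CK^\theta.$$
*Thus, for fixed $\epsilon>0$, the success probability of the BIC tends to one if $K\le(\log n)^{1/\theta-\epsilon}$, and to zero if $K\ge(\log n)^{1/\theta+\epsilon}$.*

We now return to the QIF. Let $q_k(b)$ be the objective function of study $k$, after any unpenalized study-specific coefficients have been profiled out, and let $Z_k^*$ be its initial estimate. In (2) and in the BIC, replace $Q$ by $\sum_kq_k(b_k)$, and compute the order and weights from the $Z_k^*$. As in the original proposal, the penalty may also contain one term $|b_k|/|Z_k^*|^\gamma$. Fits are global minimizers.

**Condition 1.** We have $K=n^{o(1)}$. For some $\tau>0$, the $b_k^0$ take a bounded number of values, which differ from each other and from zero by at least $n^\tau$. There are variables satisfying (1) such that, with probability tending to one, for all $k$:

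- $|Z_k^*-Z_k|\le n^{-\tau}$;
- $|q_k'(b)-2a_k(b-Z_k)|\le n^{-\tau}$ when $|b-Z_k|\le n^\tau$;
- $q_k(b)-q_k(Z_k)\ge n^\tau$ when $|b-Z_k|>n^\tau$.

Coefficients are measured here on the scale of a standard error, so fixed distinct nonzero regression coefficients meet the separation requirement.

As an example, the QIF for a marginal mean $\beta$ under working independence is $n_k(\bar Y_k-\beta)^2/\{\hat\sigma_k^2+(\bar Y_k-\beta)^2\}$. Here $\bar Y_k$ and $\hat\sigma_k^2$ are the mean and variance of $n_k$ independent, identically distributed cluster averages. Suppose that $K=n^{o(1)}$ studies are drawn from finitely many types, with sizes in fixed ratios and errors having an exponential moment. The three requirements then hold with $\tau=1/10$, by concentration of $\hat\sigma_k^2$ and the coupling of Komlós, Major, and Tusnády (1976).

**Theorem 4.** *Assume Condition 1 and let $n\to\infty$.*

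*(a) The BIC succeeds with probability tending to one if $\gamma=1$ and $K=o(\log n\log\log n)$, or if $\gamma>0$ and $K\le(\log n)^{1/\theta-\epsilon}$.*

*(b) Under homogeneity, all statements about the BIC in Corollary 1 and Theorem 3 remain true.*

## 5. Concluding Remarks

In the settings considered here, BIC tuning restricts FLAPO to polylogarithmically many studies for every fixed weight exponent. The sorted errors form an apparent trend, and a few distinct values capture a large share of it. Counting those values understates the flexibility of the fit.

Any guarantee for a larger class of models that contains ours must respect these lower bounds. Our positive results concern one fused coefficient, and we have checked Condition 1 only for the marginal mean. We have not decided the boundary case $c=c_0/2$. Since the asymptotics involve iterated logarithms, the constant should not be read as a finite-sample rule.

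## 6. Supplementary Materials

Constants $c,C>0$ may change from line to line, and may depend on the precision distribution, $\gamma$ and $\delta$. Under homogeneity we take $b_k^0=0$.

### 6.1 Proof of Lemma 1

The polygon $(p_j,S_j)$ has slopes $\bar Z-Z_j$, so it is strictly concave and $h\le\hat h\le S$. For the vector in (a),
$$\sum_{i\le j}a_i(\hat b_i-Z_i)=S_j-\hat h_j\in[0,\lambda w_j],$$
and this equals $\lambda w_j$ when $d_j>0$. These are the optimality conditions of the strictly convex problem (2).

The criterion in (b) says that $h_j$ lies above every chord across $j$. By concavity, the excess of $S$ is smallest for $(i,l)=(j-1,j+1)$, where it is $g_ja_ja_{j+1}/(a_j+a_{j+1})$. The excess of $w$ is at most $w_j$.

For (c), summation by parts gives $Q_0=\sum S_jg_j$ and
$$\sum a_j(Z_j-\bar Z)(\hat b_j-\bar Z)=\sum d_jS_j=\sum\hat h_jg_j,\qquad\sum a_j(\hat b_j-\bar Z)^2=\sum d_j\hat h_j.$$
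This proves the identity and shows that $\Delta\ge\sum a_j(\hat b_j-\bar Z)^2$. The lower bound follows by the Cauchy–Schwarz inequality. The last upper bound follows from $\hat h\le(1-\lambda/\lambda^*)_+S$. Comparing the objectives at two values of $\lambda$ gives monotonicity. ∎

### 6.2 A Poisson Coupling

For the normal mixture $f$,
$$\frac{f(x)}{\min\{F(x),1-F(x)\}}\asymp1+|x|,\qquad f'(x)=-xP'(x),\qquad P'\asymp f.\tag{3}$$
In particular, $f$ is a strictly concave function of $P$.

Put $x_j=F^{-1}(j/K)$ and $m_j=\min(j,K-j)$. Let $V_j$ be the greatest height of a point of $\Pi$ in the *strip* $x_{j-1}<x\le x_j$, and let $y^*=\max_jV_j$. The variables $\omega_j=e^{-V_j}/K$ are independent standard exponentials, and so are $e_j=-\log(1-e^{-\omega_j})$. Also,
$$0\le e_j-(L+V_j)\le\omega_j,\qquad\omega_j\le2e^{-e_j}\ \text{ if }e_j\ge1.$$
Add an independent exponential $e_0$ and put $\xi_j=e_0+\cdots+e_{j-1}$. We realize the ordered sample by $F(Z_j)=\xi_j/\xi_{K+1}$, and draw the precisions from their conditional distribution.

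**Lemma 2.** *There are events $\Omega_K$, with probability tending to one, on which:*

*(a) $\max_k|Z_k|\le C\sqrt L$, $S_j\le Cm_j\sqrt L$, $\max_je_j\le2L$, and $Q_0=K\{1+o(1)\}$. Also $|y^*|\le\log L$ and $V_K<y^*$.*

*(b) If $m_j\ge L^{20}$, then $Z_j=x_j+O(L^{-8})$, and each of*
$$\frac{f(Z_j)}{f(x_j)},\quad\frac{S_j}{Kf(x_j)},\quad\frac{Kf(x_j)g_j}{e_j},\quad\frac{p_j}{KP(x_j)},\quad\frac{p_K-p_j}{K\{1-P(x_j)\}}$$
*equals $1+O(L^{-8})$.*

*(c) If $1\le m_j<L^{20}$, then $E_j\le\sqrt L$ and $e_j\le\sqrt L$.*

*Proof.* Part (a) follows from normal and exponential tail bounds and $Q_0\sim\chi^2_{K-1}$. By symmetry, take $j\le K/2$ in the other parts.

Consider $\sum_k\chi_k1(Z_k\le x)$ for $\chi_k=1$, $a_k$ and $a_kZ_k$. The means are $KF(x)$, $KP(x)$ and $-Kf(x)$. Truncate at $|Z_k|\le C\sqrt L$ and apply Bernstein's inequality at each $x_j$, noting that every strip holds $O(L)$ observations. With probability tending to one, the deviations are $O[L\{KF(x)\}^{1/2}]$ for all $x$ with $KF(x)\ge L^2$.

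For $j\ge L^{20}$, both $KF(Z_j)$ and $KF(Z_{j+1})$ are therefore $j\{1+O(L^{-9})\}$. Also $\bar Z=O(L/\sqrt K)$. Part (b) follows from (3) and the mean value theorem applied to $F(Z_{j+1})-F(Z_j)=e_j/\xi_{K+1}$.

For $j<L^{20}$ we have $Z_{j+1}\le-c\sqrt L$. By (3),
$$c\sqrt L\,g_j\le\log(\xi_{j+1}/\xi_j)\le e_j/\xi_j.$$
Thus $E_j\le Cje_j/\xi_j$. Part (c) follows because $\sup_jj/\xi_j=O_p(1)$ and $\max_{j<L^{20}}e_j=O_p(\log L)$. ∎

Suppose that $\gamma=1$ and $\delta L\le\lambda\le2L$. On $\Omega_K$,
$$E_j=L+V_j+O(L^{-7})\quad\text{whenever }\max(E_j,L+V_j)\ge\delta L/2.\tag{4}$$
In particular, $\lambda^*=L+y^*+o(1)$. Put $s=L-\lambda$. Define $\psi(y)=\lambda(y+s)/(L+y)$ for $y>-s$, and $\psi(y)=0$ otherwise. This function is nondecreasing and 1-Lipschitz. Since $h_j=S_j(1-\lambda/E_j)$,
$$H_j:=\lambda(h_j)_+/K=f(x_j)\{\psi(V_j)+O(L^{-6})\},\tag{5}$$
with $H_j=\psi(V_j)=0$ for $1\le m_j<L^{20}$. The majorants of $H$ and $h$ have the same vertices.

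### 6.3 A Local Vertex Count

Counting hull edges through pairs of points goes back to Rényi and Sulanke (1963). The use of a local Poisson model for hull vertices follows Groeneboom (1988). We use Mecke's formula (Last and Penrose, 2017, Chapter 4): an expected sum over tuples of distinct Poisson points equals the integral, against the intensity, of the expectation with those points added.

Consider Poisson points $(t,\zeta)\in\mathbb R^2$ with intensity $dt\,e^{-\zeta}d\zeta$. For $z\in[0,1]$, give each point the *ideal score*
$$\zeta+u(t,z),\qquad u(t,z)=rt-\varrho e^{t-z}.$$
Put $T=(\log s)^2$ and $\eta=s^{-1/2}$. Among the points with $|t|\le T$, let $X^\pm$ count those whose score, after adding $\pm\eta$, exceeds all the other scores for some $z\in[0,1]$.

**Lemma 3.** *As $s\to\infty$, uniformly for $r,\varrho$ in compact subsets of $(0,\infty)$, we have $EX^\pm=1+D(r)+O(\eta)$ and $E(X^\pm)^2=O(1)$.*

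*Proof.* Let $\widetilde X^\pm$ be the counts without the restriction on $t$, and let $\widetilde X$ be the corresponding count with $\eta=0$. Almost surely, $\widetilde X-1$ is the number of $z\in[0,1]$ at which two points tie for the highest score.

Apply Mecke's formula, and change variables from the two heights to $z$ and the common score $\ell$. With $\Lambda_z=\int e^{u(t,z)}dt$, the expected number of ties is
$$\frac12\int_0^1\!\!\int e^{-2\ell}\exp(-\Lambda_ze^{-\ell})\,d\ell\iint\varrho\,|e^{t-z}-e^{t'-z}|\,e^{u(t,z)+u(t',z)}\,dt\,dt'\,dz.$$
The integral over $\ell$ equals $\Lambda_z^{-2}$. Under the density $e^u/\Lambda_z$, the variable $\varrho e^{t-z}$ is gamma with shape $r$. The expression is thus $E|W-W'|/2$ for two independent such variables.

The sum $W+W'$ has mean $2r$ and is independent of $U=W/(W+W')\sim\mathrm{Beta}(r,r)$. Direct integration gives $E|2U-1|=D(r)/r$. Hence $E\widetilde X=1+D(r)$. Shifting the height of the added point in the one-point Mecke formula gives $E\widetilde X^\pm=e^{\pm\eta}E\widetilde X$.

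Let $\zeta^*$ be the greatest height over $0\le t\le1$, so that $e^{-\zeta^*}$ is standard exponential. Every point in any of the counts satisfies $\zeta+u(t,1)\ge\zeta^*-C$. Given $\zeta^*$, each count is therefore dominated by one plus a Poisson variable with mean $Ce^{-\zeta^*}$. This bounds the second moments.

Finally, $X^\pm=\widetilde X^\pm$ unless $\zeta^*<-\log s$, or some point with $|t|>T$ has $\zeta+u(t,1)>-2\log s$. These events have total probability at most $e^{-s}+Cs^2e^{-cT}=O(1/s)$. The Cauchy–Schwarz inequality completes the proof. ∎

### 6.4 Proof of Theorem 1

The bounds on $\nu$ follow by substitution from
$$\frac{s}{2v}-\frac32\le r(v)\le\frac{sL}{2\lambda v}-\frac32\qquad(0<v<s).$$
Also $r'\le-1/(2s)$, and the zero $v_c$ of $r$ lies in $[s/3,s/(1+2\delta)]$. We prove the lower bound on $N$ in a stronger form, which Theorem 2 needs. Call $\{(x,y):1/3\le F(x)\le2/3\}$ the *middle region*.

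**Lemma 4.** *For each $\epsilon>0$ there is $s_0$ with the following property. For large $K$ and $s_0\le s\le(1-\delta)L$, there is an event $\mathcal B_s$, determined by the points outside the middle region, such that $\mathrm{pr}(\mathcal B_s)\ge1-s^{-1/2}$ and*
$$N(L-s)\ge(1-\epsilon)\nu\quad\text{on }\mathcal B_s\cap\Omega_K\cap\{y^*\le\log s\}.$$

We work on $\Omega_K\cap\{y^*\le\log s\}$ and treat the left tail. The right tail follows by reflection. Fix a small $\epsilon$, and a smaller $\epsilon'$ to be chosen below. Constants in Steps 1 and 2 may depend on both, except where stated.

*Step 1: tail coordinates.* Put $v=-\log F(x)$, $\zeta=y+v$ and $v_j=\log(K/j)$. In these coordinates $\Pi$ has intensity $dv\,e^{-\zeta}d\zeta$. With probability $1-O(1/s)$:

1. All points with $2\le v\le2s$ have $\zeta\le2\log s$, and all points with $v>2s$ have $y\le-s$.
2. Every interval $[i,i+1]\subset[2,s]$, for integer $i$, contains a point with $\zeta\ge-\log s$.
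3. No strip contains two points with $2\le v\le s$ and $\zeta\ge-2T^2$.

For the third property, the failure probability is at most $C\sum_{j\ge e^\lambda}e^{4T^2}/j^2$, and $\lambda\ge\delta s$. Assume these properties from now on.

Let $\pi_0=\mathrm{pr}(a_k=a_0)$. Define $\mu(v)=a_0^{-1/2}\phi(x')/\Phi(x')$, where $\pi_0\Phi(x')=e^{-v}$ and $\phi,\Phi$ are the standard normal density and distribution function. The component with precision $a_0$ dominates the tail, so
$$P(x)=a_0e^{-v}\{1+O(e^{-cv})\},\qquad f(x)/P(x)=\mu(v)\{1+O(e^{-cv})\}.$$
The expansion of Mills' ratio gives $\mu(v)\asymp\sqrt v$ and $\mu'/\mu=\{1+O(v^{-1}\log v)\}/(2v)$.

Define $G(v)=\mu(v)\psi(-v)$ and $B(v)=\mu(v)\psi'(-v)$. On $[\epsilon's,s)$ we have $\psi(-v)/\psi'(-v)=(s-v)(L-v)/\lambda$, and hence
$$B\asymp\sqrt s,\qquad B'/B=O(1/s),\qquad G'=B\{r+O(s^{-1}\log s)\}.\tag{6}$$
For $v_j\ge\epsilon's$, equation (5) and property 1 give
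$$KH_j/p_j=\mu(v_j)\psi(V_j)+O(s^{-2})\le G(v_j)+C\sqrt s\log s.\tag{7}$$
For $v_j<\epsilon's$, we have $KH_j/p_j\le C\sqrt{\epsilon'}s^{3/2}$, with $C$ independent of $\epsilon'$. Choose $\epsilon'<\epsilon/2$ so that this is below half the minimum of $G$ on $[\epsilon s,v_c]$. That minimum is of order $s^{3/2}$.

*Step 2: supporting lines.* For $\alpha>0$, consider
$$\max_{1\le j\le K}K(H_j-\alpha)/p_j.\tag{8}$$
This is the least slope of a line with intercept $\alpha$ that lies above the points $(p_j/K,H_j)$. As $\alpha$ increases, the maximizer passes through the vertices from left to right and ends at $K$. Thus (8) has $N$ breakpoints.

For each integer $i\in[\epsilon s,v_c-\epsilon s]$, consider the *cell* $\alpha=a_0\sqrt s\,e^{-i-z}$, $0\le z\le1$. Give index $j$ the score
$$\{K(H_j-\alpha)/p_j-G(i)\}/B(i).$$
Put $t=v-i$. Call a Poisson point *near* if $|t|\le T$, $e^t\le T^2$ and $\zeta\ge-T^2$. By property 3, a near point is the highest in its strip $j$, and $|v-v_j|=O(e^{-\lambda})$. Equations (6) and (7), with $\psi''=O(1/L)$, show that index $j$ has score
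$$\zeta+r(i)t-\varrho_ie^{t-z}+O(T^4/s),\qquad\varrho_i=\sqrt s/B(i).\tag{9}$$
Both $r(i)$ and $\varrho_i$ lie in a fixed compact subset of $(0,\infty)$.

Every other index has score at most $-cT$, by the following cases for its highest point.

- If $t<-T$, use (7) and $G'\ge c\sqrt s$ on $[\epsilon's,i]$, or else the choice of $\epsilon'$.
- If $t>T$, the term in $\alpha$ is at most $-ce^T$, and the remaining terms are $O(s)$.
- If $|t|\le T$, then $\zeta<-T^2$ or $e^t>T^2$, and the score is at most $CT-cT^2$.

The last bound also holds for the ideal score of any point with $|t|\le T$ that is not near. By property 2, some near point has both scores at least $-2\log s$ throughout the cell. So only near points compete for the maximum.

For large $s$, the error in (9) is below $\eta/3$. Let $X_i^\pm$ be the counts of Lemma 3 for cell $i$. Then (8) has at least $X_i^--1$ breakpoints in the open cell, and at most $X_i^+-1$ in the closed cell.

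*Step 3: summation.* Counts from cells more than $2T$ apart are independent. By Lemma 3, $\sum_iX_i^\pm$ has variance $O(sT)$. Therefore, with probability $1-O(T/s)$,
$$\Big|\sum_i(X_i^\pm-1)-\sum_iD\{r(i)\}\Big|\le\epsilon s.$$
The function $D\{r(v)\}$ is monotone and at most $\{s/(2\delta v)\}^{1/2}$. Hence $\sum_iD\{r(i)\}=\nu/2+O(\sqrt\epsilon\,s)$, with a constant independent of $\epsilon$.

The two tails contribute different vertices. Properties 1–3 and the counts $X_i^\pm$ involve no points of the middle region. Since $\nu\ge c_0s$, renaming $\epsilon$ proves Lemma 4.

*Step 4: the remaining vertices.* Steps 2 and 3 also bound the number of vertices with $2\epsilon s\le v_j\le v_c-2\epsilon s$ by $\nu/2+O(\sqrt\epsilon\,s)$.

There are no vertices with $v_j\ge v_c+\epsilon s$. Indeed, concavity requires a vertex $j$ to satisfy $H_j/p_j\ge H_l/p_l$ for all $l>j$. By (6), $G(v_j)\le G(v_c)-cs^{3/2}$. Property 2 supplies $l>j$ with $KH_l/p_l\ge G(v_c)-C\sqrt s\log s$, which contradicts (7).

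For the other ranges a rough bound suffices. Let $j\le K/2$ be a vertex with $v_j\le s$, and put $k=\lfloor c_1Kf(x_j)/\sqrt s\rfloor$. For small $c_1$, (3) gives $k\le j/2$, and Lemma 2 gives $Z_{j+k}-Z_{j-k}\le Cc_1/\sqrt s$. Every excess of $S$ at $j$ within this window is then at most
$$Ck(Z_{j+k}-Z_{j-k})\le Cc_1^2S_j/s.$$

Suppose that each side of the window contains an index $l$ with $V_l\ge V_j+1$. By (4), $E_l\ge E_j+1/2$ and $\lambda<E_j\le\lambda+2s$. Hence
$$1-\lambda/E_l\ge\{1+\delta/(8s)\}(1-\lambda/E_j).$$
For small $c_1$, the chord of $h$ between these two indices passes above $h_j$, a contradiction. So $V_j+1$ exceeds all $k$ values on one side. This has probability at most $2e/(e+k)\le C\sqrt s/\{Kf(x_j)\}$.

The expected number of vertices is therefore at most $C\sqrt s$ per unit length in $x$, with $C$ independent of $\epsilon$. The ranges $\log2\le v\le2\epsilon s$ and $|v-v_c|\le2\epsilon s$ have total length $O(\sqrt{\epsilon s})$ in $x$. They contribute $O(\sqrt\epsilon\,s)$ vertices in expectation. Apply Markov's inequality and let $\epsilon\downarrow0$. ∎

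### 6.5 Proofs of Theorem 2 and the Corollaries

*Step 1: bounded $s$.* Since $f$ is concave in $P$ and $\int f=1$, the function $A$ is nondecreasing, 1-Lipschitz, and at most $(s+y^*)_+$. The function $\widetilde N$ is nondecreasing, by the chord argument of Lemma 1(b).

Fix $s$. Almost surely, finitely many points have $y>-s$ and none has $y=-s$. Among their images and the two endpoints, no three are collinear. Equations (4) and (5) thus give $N(L-s)=\widetilde N(s)$ with probability tending to one.

At a vertex arising from $(x,y)$, the quantity $Ld_j$ converges to the drop $\delta_x$ in the slope of $\widetilde H_s$. Also $S_j/K\to f(x)$ and $\hat h_j=O_p(K/L)$. Lemma 1(c) yields
$$\frac{L\Delta(L-s)}{2K}\to\sum_x\delta_xf(x)=A(s)$$
in probability. The equality follows by integrating by parts twice, using $df/dP=-x$.

Let $R_M$ and $R_{K,M}$ be the suprema defining $R$ and $L\kappa_K/(2K)$, restricted to $s\le M$. Monotonicity of the numerators and denominators bounds both suprema above and below by values on a finite grid. Since $A$ is Lipschitz and vanishes for $s\le-y^*$, refining the grid gives $R_{K,M}\to R_M$ in probability.

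*Step 2: a lower bound for $R$.* The abscissae of $\Pi$ are dense, so $\widetilde H_s\{P(x)\}/s\to f(x)$ and $A(s)/s\to1$ almost surely. Given any sequence $s\to\infty$, let $K$ grow so fast that $s/L\to0$ and $\mathrm{pr}\{N(L-s)=\widetilde N(s)\}\to1$. Theorem 1 then gives $\widetilde N(s)/s\to c_0$ in probability. Hence $R\ge1/c_0$ almost surely.

*Step 3: large $s$.* Fix $\epsilon<1/4$. Apply Lemma 4 with $\delta=1/3$ at $s=M(1+\epsilon)^i$, $i=0,1,\ldots$, stopping at the first value above $L/2$. The intersection $\mathcal B$ of these events has probability at least $1-C_\epsilon M^{-1/2}$.

On $\mathcal B\cap\Omega_K\cap\{y^*\le\log M\}$, for all $M\le s\le L$,
$$N(L-s)\ge\frac{1-\epsilon}{1+\epsilon}\,c_0\min(s,L/2),$$
$$\frac{L\Delta(L-s)}{2K}\le\{1+o(1)\}\min(s+\log M+1,L/2).$$
The first bound uses monotonicity of $N$. The second uses Lemma 1(c) and $\Delta\le Q_0$. For large $M$ and then large $K$, on this event,
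$$R_{K,M}\le\frac{L\kappa_K}{2K}\le\max\{R_{K,M},(1+3\epsilon)/c_0\}.\tag{10}$$
Thus $L\kappa_K/(2K)$ is tight, and Step 1 shows that $R$ is finite. Since $R_M\uparrow R\ge1/c_0$, inequality (10) proves convergence.

*Step 4: the support.* With positive probability, one point in the middle region is higher than any prescribed level while all other points have negative height. Then $\widetilde N(0)=1$ and $A(0)$ is arbitrarily large. So the support is unbounded.

For the lower endpoint, fix $\epsilon$, a large $M$, and an integer $m\ge M+\log M$. With probability at least $1/2$, the event $\mathcal B$ occurs and all points outside the middle region are below $\log M-1$.

Independently, with a positive probability that does not depend on $K$, the middle region has exactly $m$ points above $\log M-1$, with abscissae close to $m$ prescribed distinct values and heights just below $\log M$. By strict concavity, for small enough tolerances, all $m$ are vertices at $s_1=1/2-\log M$.

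On these two events, $A(s)\le1/2$ for $s\le s_1$, and $A(s)\le m\le\widetilde N(s)$ for $s_1\le s\le M$. Thus $R_M\le1<1/c_0$. By (10) and the portmanteau theorem, $\mathrm{pr}\{R\le(1+3\epsilon)/c_0\}>0$. ∎

*Proof of Corollary 1.* For bounded $K$, use $\kappa_K\le Q_0=O_p(1)$. If $K\to\infty$, the assumption implies $K/(L\log n)\to c$. Success is the event $L\kappa_K/(2K)<L\log n/(2K)$, whose right side tends to $1/(2c)$. Apply Theorem 2, passing to subsequences for general sequences $K$. ∎

*Proof of Corollary 2.* Theorem 2 forces $\liminf\kappa L/K\ge2/c_0$. Under the alternative, a fit with the true grouping lowers $Q$ from $Q_0$ by at most $\{|z|+O_p(1)\}^2$. With probability tending to one, this is less than $\kappa$, and the constant fit is preferred.

For the second claim, suppose by symmetry that the study is displaced upward. If $C$ is large, then with probability tending to one it ranks last, $a_0g_{K-1}^2>4L$, and $g_{K-1}>3\max_{j<K-1}g_j$. By Lemma 1(b), $K-1$ is a vertex at $\lambda=2L$.

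The value of $\lambda^*$ for the other $K-1$ studies is at most $1.1L$ with probability tending to one. For $j<K-1$, the excess of $h$ over the chord from $0$ to $K-1$ is then at most $(1.1L-2L)/g_j+2L/g_{K-1}<0$. There are no other vertices. ∎

### 6.6 Proof of Theorem 3

Write $U\preceq V$ if $U\le L^CV$ for some constant $C$. Lemma 2 gives $S_j\preceq m_j$ and $g_j\preceq1/m_j$. With probability tending to one, at least a quarter of the indices in every dyadic block within $[L^{20},K/2]$ have $e_j\ge1$. These indices satisfy $g_j\succeq1/j$.

*Upper bound.* For $\gamma\le1$, use $\kappa_K\le Q_0$. Let $\gamma>1$ and $N(\lambda)\ge1$, and put $M=\min\{K,\lambda^{-1/(\gamma-1)}\}$. A vertex has $S_jg_j^\gamma>\lambda$, so $m_j\preceq M$. Hence $\max_j\hat h_j\preceq M$, and Lemma 1(c) gives $\Delta\preceq M$.

Every $j$ with $a_0g_j^{1+\gamma}>2\lambda$ is a vertex. Therefore
$$N\succeq\min\{K,\lambda^{-1/(1+\gamma)}\}\ge M^{(\gamma-1)/(\gamma+1)}.$$
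It follows that $\Delta/N\preceq K^{2/(1+\gamma)}$, uniformly in $\lambda$.

*Lower bound.* Take $\lambda=c_2K^{1-\gamma}$, with $c_2$ small. An index $j\in[K/8,K/2]$ with $e_j\ge1$ has $h_j\ge cK$, so $\Delta\ge cK$ by Lemma 1(c).

We bound $N$ through derivatives of the fit, in the spirit of Stein (1981). The contribution of adaptive weights to such derivatives is also studied by Bernardi, Canale, and Stefanucci (2025).

On a fitted block $(i,j]$, the fitted value is the weighted block mean plus $\lambda(w_j-w_i)/(p_j-p_i)$. The partition is locally constant outside a null set, since each excess of $h$ is a nonzero analytic function of the ordered data. Differentiation gives $\partial\hat b_k/\partial Z_k\ge0$ for every $k$. If vertex $j$ ends a block of length $\ell_j$, then
$$\partial\hat b_j/\partial Z_j\ge c\lambda g_j^{-\gamma-1}/\ell_j.\tag{11}$$

Return briefly to the original study labels, and vary only $Z_k$. The fit is locally Lipschitz away from ties. It is continuous at a tie, because from either side it converges to the fit with the tied coordinates constrained to agree. It also lies within the range of the data.

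Condition on the precisions and the other estimates. The density of $Z_k$ is at most $Cf$, so integration over $Z_k$ gives
$$E\Big\{\frac{\partial\hat b_k/\partial Z_k}{f(Z_k)}\,1\big(\max_l|Z_l|\le C\sqrt L\big)\Big\}\le C'\sqrt L.$$
Average over $k$, and apply Markov's inequality, (11) and Lemma 2. With probability tending to one, $\sum j^\gamma/\ell_j\preceq1/\lambda$, where the sum is over vertices in $[L^{20},K/2]$.

For $M\ge L^{20}$, disjointness of the blocks gives $\sum_{j\ge M}\ell_jj^{-\gamma}\le\sum_{i\le K}\max(i,M)^{-\gamma}$. By the Cauchy–Schwarz inequality, and the same argument on the right half,
$$N\preceq M+\Big\{\lambda^{-1}\sum_{i\le K}\max(i,M)^{-\gamma}\Big\}^{1/2}.$$
Take $M=L^{20}$ if $\gamma\le1$, and $M=K^{(\gamma-1)/(\gamma+1)}$ otherwise. In both cases $N\preceq K^{1-\theta}$, so $\kappa_K\succeq K^\theta$. The statements about the BIC follow by comparing $\kappa_K$ with $\log n$. ∎

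### 6.7 Proof of Theorem 4

Call a quantity *moderate* if it is at most $n^{o(1)}$, and *negligible* if it is $O(n^{-c})$ for some $c>0$, uniformly over the fits considered. Subtract constants so that $q_k(Z_k)=0$. Put $\rho=K\log n$ and $\lambda_0=\rho^{3+\gamma}$, both of which are moderate. Let $Q_w$ be the weighted sum of squares of the $Z_k$ within the true groups.

With probability tending to one,
$$\max_k|Z_k-b_k^0|\le\rho,\qquad\min_{k\ne l}|Z_k-Z_l|\ge\rho^{-3},\qquad Q_w\le\rho.$$
Then $Z^*$ and $Z$ have the same order, and true groups occupy consecutive ranks. Within groups, the two sets of weights differ negligibly. The weights between groups, and the weight of the optional single-coefficient term, are negligible.

By Condition 1, if $\sum q_k(b_k)$ is moderate, then every $|b_k-Z_k|$ is moderate and $\sum q_k(b_k)-Q(b)$ is negligible. Such a vector cannot merge different true groups.

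*The range $\lambda\le\lambda_0$.* Comparison with $b=Z^*$ shows that the loss of any minimizer is moderate. Consider its stationarity conditions within a true group $\mathcal G$. Absorb into the data both the error in $q_k'$ and the subgradients of the negligible penalty terms. The restricted fit then solves (2) exactly, with data and weights perturbed negligibly.

The excess of $S$ in Lemma 1(b) is at least $a_0\rho^{-3}/2$, and the perturbation changes every excess of $h$ negligibly. So, for a negligible $\eta>0$, the number $N'_{\mathcal G}$ of splits in the group satisfies
$$N_{\mathcal G}\{\lambda/(1-\eta)\}\le N'_{\mathcal G}(\lambda)\le N_{\mathcal G}\{\lambda/(1+\eta)\}.\tag{12}$$
Here $N_{\mathcal G}$, $\Delta_{\mathcal G}$ and $\kappa_{\mathcal G}$ refer to the unperturbed problem (2) on $\mathcal G$. The majorant is 1-Lipschitz in $h$ for the supremum norm. Hence, for either sign and up to a negligible error,
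$$\sum_kq_k(\hat b_k)=Q_w-\sum_{\mathcal G}\Delta_{\mathcal G}\{\lambda/(1\pm\eta)\}.\tag{13}$$
Within each group, $\lambda^*\le C\rho^{2+\gamma}$. Thus the fit at $\lambda_0$ has the true grouping.

*The range $\lambda>\lambda_0$.* A fit with BIC at most $\mathrm{BIC}(\lambda_0)+1$ has loss $O(\rho)$, so $|\hat b_k-Z_k|\le\rho$ for all $k$. Suppose that its values in some true group have range $d>0$, and replace them all by one of those values. The loss rises by at most $C\rho^2d$. The penalty falls by at least $\lambda(3\rho)^{-\gamma}d\ge c\rho^3d$. This contradicts optimality, so the fit has the true grouping.

*Conclusion.* If $\max_{\mathcal G}\kappa_{\mathcal G}<\log n-1$, then (12), (13) and the preceding paragraph show that every incorrect fit has BIC above $\mathrm{BIC}(\lambda_0)+1/2$. The number of groups is bounded, so Theorems 2 and 3 give (a).

Under homogeneity, suppose that $\kappa_K>\log n+1$. Choose $\lambda_1$ with $N(\lambda_1)\ge1$ and $\Delta(\lambda_1)>(\log n+1)N(\lambda_1)$. By (12) and (13), the fit at $(1+\eta)\lambda_1$ has BIC below $\mathrm{BIC}(\lambda_0)-1/2$. Every constant fit has BIC at least $\mathrm{BIC}(\lambda_0)-o(1)$, so the BIC fails.

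Up to events of vanishing probability, the success event therefore lies between $\{\kappa_K<\log n-1\}$ and $\{\kappa_K\le\log n+1\}$. This proves (b). ∎
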